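# A Sharp Threshold for Pointwise Learning of Posterior Predictive Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Prior-data fitted networks (PFNs) are trained to imitate a posterior predictive distribution (PPD). Nagler (2023) derives from Hellinger consistency of the posterior that this target converges at almost every test point. We show by example that the implication is false, and determine exactly what is missing. A Hellinger contraction rate $\epsilon_n$ forces pointwise convergence for every prior if and only if $\sum_n\epsilon_n^4<\infty$. No smoothness or locality is needed. If class probabilities are bounded away from zero, the prior may also be misspecified. Whenever the series diverges, some prior contracts at rate $\epsilon_n$ while the bias of its PPD returns arbitrarily close to one at every test point. A contraction rate $n^{-s}$ guarantees the pointwise rate $n^{1/2-2s}$ up to a logarithmic factor, and both exponents are sharp. In particular, minimax contraction over $\beta$-Hölder functions of $d$ features guarantees pointwise consistency exactly when $\beta>d/2$.

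## 1 Introduction

### 1.1 The Problem in a Nutshell

A PFN (Müller et al., 2022; Hollmann et al., 2023) receives a training set and a test feature $x$, and returns an approximation of the PPD at $x$. Nagler (2023) studies such networks one test feature at a time. The starting point is Theorem 3.1 of that article: under two conditions on the prior, the PPD converges almost surely, at almost every $x$, to the best model in the support.

Bayesian nonparametrics normally delivers something else, namely a small error *on average* over $x$. We ask when the average statement implies the pointwise one.

### 1.2 Average and Pointwise Errors

For a general predictor, no usual rate is enough. Let the features be uniform on a circle, and lay arcs of lengths $1/n$ end to end. At sample size $n$, spoil the prediction on the $n$th arc. This adds at most $1/n$ to the integrated squared error, but every test feature is hit infinitely often.

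A PPD has less freedom, because its values at sizes $n$ and $n+1$ are linked by Bayes' rule. The region where it errs can still move, but only at a limited speed. We determine that speed.

### 1.3 Summary

- **Why consistency is not enough** (Section 3): Theorem 3.1 of Nagler (2023) does not hold as stated. Under its assumptions, convergence can fail at every test feature.

- **When PPDs learn pointwise** (Section 4): The conclusion is true for any prior whose posterior contracts to the truth at a rate with $\sum_n\epsilon_n^4<\infty$. We also obtain a pointwise rate and a version for misspecified priors.

- **Why the threshold cannot be improved** (Section 5): For every rate with $\sum_n\epsilon_n^4=\infty$, we construct a prior whose PPD has asymptotically maximal bias everywhere along subsequences. A second construction satisfies the standard conditions of contraction theory, attains the minimax rate, and matches the pointwise bound of Section 4.

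Section 6 discusses limitations. The proofs are collected in Appendix A.

### 1.4 Related Work

**Global errors.** General theorems give Hellinger contraction rates (Ghosal et al., 2000) and Hellinger consistency under misspecification (De Blasi & Walker, 2013). For PFN targets, Kobialka et al. (2026, Proposition 2) deduce that the error integrated over test features vanishes. Martingale convergence gives pointwise limits for prior-almost every truth (Doob, 1949), but this says nothing about a given truth of prior probability zero.

**Local errors.** The closest positive result is due to Giné & Nickl (2011, Theorem 2). In density estimation, they obtain the supremum-norm rate $\sqrt n\,\epsilon_n^2$ for priors concentrated on functions that kernels or wavelets approximate uniformly well. Better rates are known for specific priors (Castillo, 2014; Hoffmann et al., 2015). We show that, up to a logarithm, the rate $\sqrt n\,\epsilon_n^2$ holds at almost every point without any approximation property. On the negative side, Cai et al. (2007) and Arbel et al. (2013) show that globally optimal procedures can have suboptimal rates at a fixed point. In our examples, a single truth defeats the PPD at almost all points, and even consistency is lost.

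**Techniques.** Martingale arguments for Bayesian consistency were developed by Walker (2004). We use the theorem of Robbins & Siegmund (1971), as Martin & Tokdar (2009) do for predictive recursion. Our treatment of misspecification draws on the analogy between Bayesian updating and natural selection (Shalizi, 2009). The last construction uses Poisson–Dirichlet weights and their known invariance under reweighting (Ruelle, 1987; Pitman & Yor, 1997; see also Li & El Gamal, 2018).

## 2 Theoretical Framework

### 2.1 Statistical Model

Labels take values in a finite set $\mathcal Y$, and features have an arbitrary law $\mu$. Write $z=(y,x)$, and let $\nu$ be the product of the counting measure and $\mu$. A model $p$ consists of class probabilities $p(z)=p(y\mid x)$, so it is a $\nu$-density. The data $\mathcal D_n=(Z_i)_{i=1}^n$, with $Z_i=(Y_i,X_i)$, are the first $n$ terms of an *iid* sequence from $p_0$. For binary labels we identify $p$ with the function $f=p(1\mid\cdot)$.

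Let $\Pi$ be a prior for which $(p,z)\mapsto p(z)$ is measurable. As in Nagler (2023), the feature law is a priori independent of $p$, so it cancels from Bayes' rule. The posterior and the PPD are
$$
d\Pi_n(p)\propto\prod_{i=1}^np(Z_i)\,d\Pi(p),\qquad \pi_n(y\mid x)=\int p(y\mid x)\,d\Pi_n(p).
$$
We assume that the normalizing constant is almost surely positive.

### 2.2 Two Modes of Learning

Let $H^2(p,q)=\int(\sqrt p-\sqrt q)^2d\nu$. A *rate* is a positive, nonincreasing sequence $\epsilon_n\to0$. The posterior *contracts to $p^*$ at rate $\epsilon_n$* if
$$
S_n:=\int H^2(p,p^*)\,d\Pi_n(p)=O(\epsilon_n^2)\quad\text{almost surely}.
$$
Since $H^2\le2$, it suffices that $\Pi_n\{H(p,p^*)>M\epsilon_n\}=O(\epsilon_n^2)$ almost surely for some $M$.

The PPD *learns $p^*$ pointwise* if, for $\nu$-almost every $(y,x)$,
$$
\pi_n(y\mid x)\to p^*(y\mid x)\quad\text{almost surely}.
$$
By bounded convergence, its variance and its bias relative to $p^*$ then vanish at almost every test point.

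## 3 Why Consistency is Not Enough

Theorem 3.1 of Nagler (2023) asserts pointwise learning under two conditions. Condition (A1) asks for a unique Kullback–Leibler (KL) optimal model $p^*$ in the support, at finite divergence from $p_0$. Condition (A2) asks for covers of the support by sets $B_j$ of small Hellinger diameter with $\sum_j\Pi(B_j)^\alpha<\infty$, for each $\alpha\in(0,1/2)$. It holds whenever the support is Hellinger compact.

**Proposition 3.1.** *Let $\mu$ be uniform on $[0,1)$ and $f_0\equiv1/2$. There is a prior with countable, compact support, consisting of atoms with values in $[1/4,7/8]$, whose unique KL-optimal element is $f^*\equiv1/4$. Its posterior is Hellinger consistent at $f^*$, but*
$$
\limsup_{n\to\infty}\mathbb E[\pi_n(1\mid x)]\ge 2/5\qquad\text{for every }x.
$$

The gap is in the last step of the original proof. That proof controls the smallest error over each fixed set of positive measure, which does not rule out the moving errors of Section 1.2. Convergence of the integrated error is unaffected.

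## 4 When PPDs Learn Pointwise

### 4.1 A Sufficient Rate

**Theorem 4.1.** *Suppose the posterior contracts to $p^*$ at a rate with*
$$
\sum_{n=1}^\infty\epsilon_n^4<\infty,
$$
*and that one of the following holds:*

*(a) $p^*=p_0$;*

*(b) there is $c>0$ such that $p^*\ge c$, and $p\ge c$ for $\Pi$-almost all $p$.*

*Then the PPD learns $p^*$ pointwise. If (a) holds and $\epsilon_n=n^{-s}$ with $s\in(1/4,1/2]$, then for every $\gamma>1/2$ and almost every $(y,x)$,*
$$
|\pi_n(y\mid x)-p_0(y\mid x)|=o\bigl(n^{1/2-2s}(\log n)^\gamma\bigr)\quad\text{almost surely}.
$$

The models need only be measurable. In case (b), $p_0$ is arbitrary.

**Remark 4.2.** Priors based on structural causal models typically do not separate features from labels (Kobialka et al., 2026). Case (a) covers such priors too, provided the joint densities $p(y,x)$ are uniformly bounded. Its proof applies to joint densities with only a change of constant in (A.1). It gives $\int p(y,x)\,d\Pi_n(p)\to p_0(y,x)$ almost everywhere, and the PPD is obtained by normalizing over $y$.

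### 4.2 Contraction Implies Low Sensitivity

A new sample moves the posterior by about $\epsilon_n$ in Hellinger distance, because the competing models make similar predictions for it. The weight is shifted among models that differ by about $\epsilon_n$. The local error therefore changes by only $\epsilon_n^2$, in root mean square over samples and test points. Under the true distribution these changes also have a drift. The proof shows that it adds $O(\epsilon_n^4)$ per step to the squared local error, on average over test points.

This resembles Theorem 5.2 of Nagler (2023), where a worst-case sensitivity $n^{-\alpha}$ gives fluctuations of order $n^{1/2-\alpha}$. A contracting PPD behaves as if $\alpha=2s$, and the condition $\alpha>1/2$ becomes $s>1/4$. Here the sensitivity is bounded only on average, and the conclusion includes the bias.

### 4.3 Discrete Priors

The following standard criterion (cf. Barron & Cover, 1991; Walker, 2004) makes the assumption easy to check.

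**Lemma 4.3.** *Let $s\in(0,1/2)$, and let $f_0,f_1,f_2,\dots$ take values in $[1/8,7/8]$. Suppose $\Pi$ gives weight $w_j$ to $f_j$, $j\ge1$, with $\sum_j\sqrt{w_j}<\infty$. Suppose also that for all large $n$ there is $j$ with*
$$
w_j\ge\exp(-Cn^{1-2s}),\qquad\|f_j-f_0\|_{L^2(\mu)}\le Cn^{-s}.
$$
*Then the posterior contracts to $f_0$ at rate $n^{-s}$.*

For example, encode neural networks with clipped outputs by a prefix code, and give a network with code length $\ell$ a weight proportional to $4^{-\ell}$. Kraft's inequality gives summability. If networks with $O(n^{1-2s})$ bits approximate $f_0$ to within $O(n^{-s})$ for some $s>1/4$, the PPD learns $f_0$ pointwise. This holds for any feature law, although nothing in the prior is localized.

## 5 Why the Threshold Cannot be Improved

### 5.1 Persistent Bias

**Theorem 5.1.** *Let $\epsilon_n$ be any rate with $\sum_n\epsilon_n^4=\infty$. Let $\mu$ be uniform on $[0,1)$ and $f_0\equiv0$. There is a discrete prior whose posterior contracts to $f_0$ at rate $\epsilon_n$, while*
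$$
\limsup_{n\to\infty}\mathbb E[\pi_n(1\mid x)]=1\qquad\text{for every }x.
$$

All observed labels are zero. Yet every test feature has a deterministic sequence of sample sizes along which the PPD becomes certain of label one. Together with Theorem 4.1, this shows that *a rate guarantees pointwise learning of the truth for all priors if and only if its fourth powers are summable*.

The prior consists of large families of models. Each model is ruled out by a new sample with probability about $\epsilon_n^2$. The size of a family then fixes its time of extinction to within about $\epsilon_n^{-2}$ samples. We can thus schedule a change of the dominant family almost that often, and let each family err on a new arc of length about $\epsilon_n^2$. The error moves at a speed of nearly $\epsilon_n^4$.

### 5.2 Regular Priors

The models just described assign probability zero to some observations. The next result shows that excluding such models changes neither the threshold $n^{-1/4}$ nor the rate in Theorem 4.1.

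Let $\mu$ be uniform on $[0,1]^d$. Let $\mathcal F$ be the set of functions with values in $[1/4,3/4]$ and $\beta$-Hölder norm at most $R$, where $\beta>0$ and $R\ge1$. Its minimax rate is $n^{-s}$ with $s=\beta/(2\beta+d)$. Put
$$
r_n=\min\bigl\{1,\ n^{1/2-2s}\sqrt{\log n}\bigr\}.
$$

**Theorem 5.2.** *For every countable set $\mathcal F_0\subset\mathcal F$, there is a discrete prior with the following properties.*

*(i) It satisfies the conditions of Lemma 4.3 for every $f_0\in\mathcal F$. In particular, its posterior contracts at the minimax rate.*

*(ii) For every $f_0\in\mathcal F_0$ and almost every $x$,*
$$
\limsup_{n\to\infty}\frac{|\pi_n(1\mid x)-f_0(x)|}{r_n}>0\quad\text{almost surely}.
$$

The set $\mathcal F_0$ may be dense in $\mathcal F$. For $\beta\le d/2$, the PPD is minimax on average and inconsistent almost everywhere. For $\beta>d/2$, it shows that Theorem 4.1 fails at $\gamma=1/2$, for every $s\in(1/4,1/2)$.

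Each model in the construction is a smooth function with sparse random spikes. The prior weights are so uneven that, at every sample size, a single model holds half of the posterior with probability bounded away from zero. This model is replaced after about $\epsilon_n^{-2}$ samples, so about $n\epsilon_n^2$ models take turns between sizes $n$ and $2n$. Spikes of height $\delta$ may cover a fraction $\epsilon_n^2/\delta^2$ of the feature space. They reach a typical test point as soon as $n\epsilon_n^4/\delta^2\gtrsim1$.

## 6 Discussion

Nagler (2023) asks for the contraction rate of priors based on structural causal models. Our results identify the rate that is needed. Contraction at rate $n^{-s}$ with $s>1/4$ settles pointwise convergence of the target. At slower rates, a proof must use further properties of the prior. The priors in Section 5 are built to misbehave, and we make no claim that the priors of existing PFNs do.

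The results concern the exact PPD. A trained network need not inherit them, since the spoiled arcs of Section 1.2 are almost invisible to a loss that averages over test features.

Two questions remain open. Theorem 5.2 concerns almost sure convergence, and the bias of regular priors may vanish under a weaker rate. We also do not know the threshold for misspecified priors whose class probabilities approach zero.

## References

Arbel, J., Gayraud, G., and Rousseau, J. Bayesian optimal adaptive estimation using a sieve prior. *Scand. J. Stat.*, 40, 2013.

Barron, A. R. and Cover, T. M. Minimum complexity density estimation. *IEEE Trans. Inf. Theory*, 37, 1991.

Cai, T. T., Low, M. G., and Zhao, L. H. Trade-offs between global and local risks in nonparametric function estimation. *Bernoulli*, 13, 2007.

Castillo, I. On Bayesian supremum norm contraction rates. *Ann. Statist.*, 42, 2014.

De Blasi, P. and Walker, S. G. Bayesian asymptotics with misspecified models. *Statist. Sinica*, 23, 2013.

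Doob, J. L. Application of the theory of martingales. In *Le Calcul des Probabilités et ses Applications*. CNRS, 1949.

Ghosal, S., Ghosh, J. K., and van der Vaart, A. W. Convergence rates of posterior distributions. *Ann. Statist.*, 28, 2000.

Giné, E. and Nickl, R. Rates of contraction for posterior distributions in $L^r$-metrics, $1\le r\le\infty$. *Ann. Statist.*, 39, 2011.

Hoffmann, M., Rousseau, J., and Schmidt-Hieber, J. On adaptive posterior concentration rates. *Ann. Statist.*, 43, 2015.

Hollmann, N., Müller, S., Eggensperger, K., and Hutter, F. TabPFN: A transformer that solves small tabular classification problems in a second. *ICLR*, 2023.

Kingman, J. F. C. *Poisson Processes*. Oxford University Press, 1993.

Kobialka, J., Hülskamp, M., Nagler, T., and Rügamer, D. Characterizing the separability gap in prior-data fitted networks. arXiv:2610.14989, 2026.

Li, C. T. and El Gamal, A. Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inf. Theory*, 64, 2018.

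Martin, R. and Tokdar, S. T. Asymptotic properties of predictive recursion: Robustness and rate of convergence. *Electron. J. Stat.*, 3, 2009.

Müller, S., Hollmann, N., Pineda Arango, S., Grabocka, J., and Hutter, F. Transformers can do Bayesian inference. *ICLR*, 2022.

Nagler, T. Statistical foundations of prior-data fitted networks. *ICML*, 2023. arXiv:2305.11097.

Pitman, J. and Yor, M. The two-parameter Poisson–Dirichlet distribution derived from a stable subordinator. *Ann. Probab.*, 25, 1997.

Robbins, H. and Siegmund, D. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*. Academic Press, 1971.

Ruelle, D. A mathematical reformulation of Derrida's REM and GREM. *Commun. Math. Phys.*, 108, 1987.

Shalizi, C. R. Dynamics of Bayesian updating with dependent data and misspecified models. *Electron. J. Stat.*, 3, 2009.

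van der Vaart, A. W. and Wellner, J. A. *Weak Convergence and Empirical Processes*. Springer, 1996.

Walker, S. New approaches to Bayesian consistency. *Ann. Statist.*, 32, 2004.

## A Proofs

We write $\lesssim$ for inequality up to a constant factor, and $\asymp$ if it holds in both directions.

### A.1 Proof of Proposition 3.1

Lay arcs $A_j$ of length $1/(j+1)$ end to end on the circle $[0,1)$. Every $x$ belongs to infinitely many of them. Let $f_j=3/4+\gamma_j$ on $A_j$ and $f_j=1/4$ elsewhere, with $\gamma_j\in(0,1/8]$ chosen below. Since $H(f_j,f^*)\to0$, the set $\{f^*,f_1,f_2,\dots\}$ is compact. In either direction, the KL divergence between Bernoulli laws with means $1/2$ and $t$ increases strictly with $|t-1/2|$. So $f^*$ is the unique KL-optimal model.

Let $L_{n,j}$ be the likelihood ratio of $f_j$ to $f^*$. Then $L_{n,j}\le4^n$, and $L_{n,j}\to0$ almost surely by the law of large numbers. Only finitely many models lie outside any neighborhood of $f^*$. Hence the posterior is Hellinger consistent for any positive weights.

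Give $f^*$ the unnormalized weight $1$. Give $f_j$ the weight $w_j$, where $w_1=1$ and $w_{j+1}=4^{-t_j}w_j/2$. We choose $t_j$ and $\gamma_j$ recursively. For $\gamma_j=0$, the process $\log L_{n,j}$ is a nondegenerate symmetric random walk. By the central limit theorem and $L_{n,i}\to0$, there is $t_j>t_{j-1}$ with
$$
\mathbb P(w_jL_{t_j,j}>9)\ge0.45,\qquad\mathbb P\Bigl(\sum_{i<j}w_iL_{t_j,i}\le1\Bigr)\ge0.95 .
$$
The variable $L_{t_j,j}$ takes finitely many values, each continuous in $\gamma_j$. So we can fix $\gamma_j>0$ such that the first inequality persists. Moreover, $\sum_{i>j}w_iL_{t_j,i}\le1$ always holds.

With probability at least $0.4$, the model $f_j$ therefore has posterior mass at least $9/12$ at time $t_j$. On this event, $\pi_{t_j}(1\mid x)\ge5/8$ for $x\in A_j$. Since always $\pi_n(1\mid x)\ge1/4$, we get $\mathbb E[\pi_{t_j}(1\mid x)]\ge1/4+0.4\cdot3/8=2/5$ on $A_j$. ∎

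### A.2 Proof of Theorem 4.1

We use the theorem of Robbins & Siegmund (1971) in the following form. Let $T_n,b_n,\zeta_n$ be nonnegative and adapted to the data, with
$$
\mathbb E[T_{n+1}\mid\mathcal D_n]\le(1+b_n)T_n+\zeta_n .
$$
If $\sum b_n<\infty$ and $\sum\zeta_n<\infty$ almost surely, then $T_n$ converges almost surely to a finite limit.

Define
$$
g_z(p)=\bigl|\sqrt{p(z)}-\sqrt{p^*(z)}\bigr|,\qquad U_n(z)=\int g_z\,d\Pi_n,\qquad V_n(z)=\int g_z^2\,d\Pi_n .
$$
Jensen's inequality and Fubini's theorem give
$$
|\pi_n-p^*|\le2U_n,\qquad U_n^2\le V_n,\qquad\int V_n\,d\nu=S_n,\qquad H^2(\pi_n,p^*)\le S_n. \tag{A.1}
$$
Fix $M\in\mathbb N$. Let $\tau=\inf\{n\ge1:S_n>M\epsilon_n^2\}$ and $b_n=\mathbb P(\tau=n+1\mid\mathcal D_n)$, so that $\mathbb E\sum_nb_n\le1$. We shall find nonnegative functions $\xi_n(z)$, determined by $\mathcal D_n$ and zero on $\{\tau\le n\}$, such that
$$
\mathbb E\bigl[U_{n+1}(z)^2\,\mathbf 1_{\tau>n+1}\mid\mathcal D_n\bigr]\le(1+4b_n)\,U_n(z)^2\,\mathbf 1_{\tau>n}+\xi_n(z). \tag{A.2}
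$$
In Steps 1 and 2 we condition on $\mathcal D_n$, assume $\tau>n$, and write $m,U,V,S$ for $\pi_n,U_n,V_n,S_n$. A new sample $z'$ with $m(z')>0$ multiplies $\Pi_n$ by the density $p(z')/m(z')$. The updated quantities $U',V',S'$ are functions of $z'$.

**Step 1: case (a).** Put $t=M\epsilon_n^2$, so that $S\le t$. Let
$$
h(z')^2=\int\Bigl(\sqrt{p(z')/m(z')}-1\Bigr)^2d\Pi_n(p)\le2,
$$
and set $h=0$ where $m=0$. The triangle inequality and (A.1) yield
$$
\int h^2m\,d\nu=\int H^2(p,m)\,d\Pi_n(p)\le4t .
$$
Because $(\sqrt{p_0}+\sqrt m)^2\le2(\sqrt{p_0}-\sqrt m)^2+8m$, it follows that
$$
\int h^2(\sqrt{p_0}+\sqrt m)^2d\nu\le36t. \tag{A.3}
$$

Let $\Delta(z,z')=U'(z)-U(z)$. Factor $p(z')/m(z')-1$ as a difference of squares and apply the Cauchy–Schwarz inequality under $\Pi_n$. This gives
$$
\Delta(z,z')^2\le2h(z')^2\,\{V(z)+V'(z)\}.
$$
Let $G=\{z':m(z')>0,\ S'\le M\epsilon_{n+1}^2\}$. Almost surely, $\tau>n+1$ if and only if $Z_{n+1}\in G$, so $\int_{G^c}p_0\,d\nu=b_n$. For $z'\in G$, the last display implies $\int\Delta(z,z')^2d\nu(z)\le4t\,h(z')^2$. By (A.3), the function
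$$
R(z)=\int_G\Delta(z,z')^2\bigl(\sqrt{p_0(z')}+\sqrt{m(z')}\bigr)^2d\nu(z')
$$
therefore satisfies $\int R\,d\nu\le144t^2$.

Now fix $z$, and let all integrals run over $z'$. The left side of (A.2) equals
$$
\int_G(U+\Delta)^2p_0\,d\nu\le U^2+2U\int_G\Delta\,m\,d\nu+2U\int_G\Delta\,(p_0-m)\,d\nu+R .
$$
Bayes' rule gives $\int U'm\,d\nu=U$, and $U'\ge0$. Using $m\le2p_0+2(\sqrt m-\sqrt{p_0})^2$, we get
$$
\int_G\Delta\,m\,d\nu\le U\int_{G^c}m\,d\nu\le U(2b_n+2t).
$$
By the Cauchy–Schwarz inequality and $H^2(m,p_0)\le t$,
$$
2U\int_G\Delta\,(p_0-m)\,d\nu\le2U\sqrt{Rt}\le tU^2+R .
$$
Thus (A.2) holds with $\xi_n=5tU^2+2R$, and
$$
\int\xi_n\,d\nu\le293\,M^2\epsilon_n^4. \tag{A.4}
$$

**Step 2: case (b).** Variances and covariances now refer to $p\sim\Pi_n$. Put $K=4/c^2$. The sample $z'$ changes the posterior mean of a bounded function $g$ by
$$
\Delta_g(z')=\operatorname{Cov}\{g,p(z')\}/m(z').
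$$
Both $\operatorname{Var}\{p(z')\}$ and $\{m(z')-p^*(z')\}^2$ are at most $4V(z')$, and $m\ge c$. Hence
$$
\int\Delta_g^2\,d\nu\le KS\operatorname{Var}(g),\qquad\int(m-p^*)^2d\nu\le4S. \tag{A.5}
$$
Define $\phi(p)=\int p\,(p_0/p^*)\,d\nu\in[0,1/c]$. Write $p_0=(p_0/p^*)m+(p_0/p^*)(p^*-m)$ and integrate against $\Delta_g$. The first part gives exactly $\operatorname{Cov}(g,\phi)$. Bounding the second by (A.5), we obtain
$$
\Bigl|\int\Delta_g\,p_0\,d\nu-\operatorname{Cov}(g,\phi)\Bigr|\le KS\sqrt{\operatorname{Var}(g)}. \tag{A.6}
$$

First take $g=\phi$. With $\phi_n=\int\phi\,d\Pi_n$ and $\sigma_n^2=\operatorname{Var}(\phi)$,
$$
\mathbb E[\phi_{n+1}-\phi_n\mid\mathcal D_n]\ge\sigma_n^2-KS\sigma_n\ge(\sigma_n^2-K^2S^2)/2 .
$$
Multiply by $\mathbf 1_{\tau>n}$, take expectations and sum over $n$. The left side telescopes to at most $1/c$, so
$$
\sum_n\mathbb E[\sigma_n^2\,\mathbf 1_{\tau>n}]\le2/c+K^2M^2\sum_n\epsilon_n^4<\infty .
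$$

Next take $g=g_z$. Since $\operatorname{Var}(g_z)\le V$, $U\le\sqrt V$ and $p_0\le1$, the bounds (A.5) and (A.6) give
$$
\mathbb E[U_{n+1}^2\mid\mathcal D_n]\le U^2+2V(\sigma_n+KS)+KSV .
$$
So (A.2) holds with $\xi_n=V(2\sigma_n+3KS)$. Its integral is at most $\sigma_n^2+(1+3K)S^2$, and therefore
$$
\sum_n\mathbb E\int\xi_n\,d\nu<\infty. \tag{A.7}
$$

**Step 3: conclusion.** To prove convergence, let $a_n=1$. To prove the rate, let
$$
a_n=(n+n_0)^{4s-1}\{\log(n+n_0)\}^{-2\gamma},
$$
with $n_0$ so large that $a_n$ increases. Then $a_{n+1}-a_n\lesssim a_n/n$. In both cases, (A.4) or (A.7) shows that
$$
\sum_na_{n+1}\,\mathbb E\int\xi_n\,d\nu<\infty,\qquad\sum_n(a_{n+1}-a_n)\epsilon_n^2<\infty,\qquad a_n\epsilon_n^2\to0. \tag{A.8}
$$
Put $T_n(z)=a_nU_n(z)^2\mathbf 1_{\tau>n}$. By (A.2) and $b_n\le1$,
$$
\mathbb E[T_{n+1}\mid\mathcal D_n]\le(1+4b_n)T_n+\zeta_n,\qquad\zeta_n=5(a_{n+1}-a_n)U_n^2\mathbf 1_{\tau>n}+a_{n+1}\xi_n .
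$$
By (A.1) and (A.8), $\int\mathbb E\sum_n\zeta_n\,d\nu<\infty$. For almost every $z$, the Robbins–Siegmund theorem thus shows that $T_n(z)$ converges almost surely. Since $\int\mathbb E\,T_n\,d\nu\le Ma_n\epsilon_n^2\to0$, Fatou's lemma shows that the limit is zero.

For almost every $z$, we conclude that $\sqrt{a_n}\,|\pi_n(z)-p^*(z)|\to0$ almost surely on $\{\tau=\infty\}$. By the contraction assumption, almost surely $\tau=\infty$ for some $M\in\mathbb N$. ∎

### A.3 Proof of Lemma 4.3

Let $L_n(f)$ be the likelihood ratio of $f$ to $f_0$. For the index $j$ in the assumption,
$$
\mathbb E[L_n(f_j)^{-1}]=\Bigl(1+\int\frac{(f_j-f_0)^2}{f_j(1-f_j)}\,d\mu\Bigr)^n\le\exp(10C^2n^{1-2s}).
$$
Also, $\mathbb E\sqrt{L_n(f)}=\{1-H^2(f,f_0)/2\}^n$, so that
$$
\mathbb E\sum_{j:\,H(f_j,f_0)>Mn^{-s}}\sqrt{w_jL_n(f_j)}\lesssim\exp(-M^2n^{1-2s}/2).
$$
By Markov's inequality and the Borel–Cantelli lemma, both variables are eventually at most $\exp(n^{1-2s})$ times the displayed exponentials. Put $C_1=C+10C^2+1$ and $M^2=C_1+3$. Since $\sum u_j\le(\sum\sqrt{u_j})^2$, we get, almost surely for large $n$,
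$$
\sum_jw_jL_n(f_j)\ge\exp(-C_1n^{1-2s}),\qquad\Pi_n\{H(f,f_0)>Mn^{-s}\}\le\exp(-n^{1-2s}). \tag{A.9}
$$
The second bound proves the claim. ∎

### A.4 Proof of Theorem 5.1

**The schedule.** Let $\eta_k=\epsilon_{2^{k+2}}^2$. Cauchy condensation gives $\sum_k2^k\eta_k^2=\infty$. We use only those $k\ge k_0$ with $2^k\eta_k^2\ge k^{-2}$ and call them *blocks*. The sum over blocks still diverges. Choose $\lambda_k\in[1,k]$ tending to infinity so slowly that $\sum2^k\eta_k^2/\lambda_k=\infty$ over blocks.

Put $d_k=\lceil2\lambda_k/\eta_k\rceil$. Since $\eta_k\ge2^{-k/2}/k$, we can take $k_0$ so large that $\eta_k\le1/2$ and $d_k\le2^k$ for all blocks. Block $k$ contains the times
$$
2^k+l\,d_k,\qquad 0\le l<\lfloor2^k/d_k\rfloor .
$$
They are all at most $2^{k+1}-d_k$. List the times of all blocks as $t_1<t_2<\cdots$, and let $k(j)$ be the block of $t_j$. Then
$$
\sum_j\eta_{k(j)}\gtrsim\sum_{\text{blocks }k}2^k\eta_k^2/\lambda_k=\infty .
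$$
Lay arcs $A_j$ of length $\eta_{k(j)}$ end to end on the circle. Every $x$ belongs to infinitely many of them.

**The prior.** Fix $j$, write $k=k(j)$, and let $N_j=\lceil e^{\lambda_k}(1-\eta_k)^{-t_j}\rceil$. Choose sets $C_{j,1},\dots,C_{j,N_j}$ of measure $\eta_k$ that are independent under $\mu$. *Family* $j$ consists of the models
$$
f_{j,i}=\begin{cases}1&\text{on }C_{j,i},\\ j/(j+1)&\text{on }A_j\setminus C_{j,i},\\ 0&\text{elsewhere.}\end{cases}
$$
Each member receives weight $w_j>0$. We let the weights decrease so fast that
$$
\sum_{j'>j}N_{j'}w_{j'}\le w_j(j+1)^{-t_j-1}\quad\text{for all }j, \tag{A.10}
$$
and normalize them.

All labels are zero. So $f_{j,i}$ has likelihood zero at time $n$ if one of $X_1,\dots,X_n$ lies in $C_{j,i}$. Otherwise its likelihood is in $[(j+1)^{-n},1]$. Call a family *alive* if some member has positive likelihood, and *dead* otherwise. By independence of the sets and by a union bound, respectively,
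$$
\mathbb P(\text{family }j\text{ is dead at time }t_j)=\{1-(1-\eta_k)^{t_j}\}^{N_j}\le\exp(-e^{\lambda_k}), \tag{A.11}
$$
$$
\mathbb P(\text{family }j\text{ is alive at time }t_j+u)\le2\exp(\lambda_k-\eta_ku),\qquad u\ge0 .
$$
Letting $j\to\infty$ in (A.11) shows that the posterior is almost surely well defined at every $n$.

Within block $k$, the times are $d_k$ apart, and $\eta_kd_k\ge2\lambda_k$. Summing a geometric series gives, for $u\ge0$,
$$
\mathbb P\bigl(\text{some family }j\text{ of block }k\text{ with }t_j\le n-d_k-u\text{ is alive at time }n\bigr)\le3e^{-\lambda_k-\eta_ku}. \tag{A.12}
$$

**Contraction.** By (A.12), block $k$ has a living family at time $2^{k+2}$ with probability at most $3\exp(-2^{k+1}\eta_k)$. This is summable over blocks. Every single block also dies out eventually. Hence, almost surely for large $n$,
$$
\text{all families in blocks with }2^{k+2}\le n\text{ are dead at time }n. \tag{A.13}
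$$
A model from any other block $k$ vanishes outside a set of measure $2\eta_k\le2\epsilon_n^2$. Thus $S_n\le4\epsilon_n^2$ for large $n$.

**Bias.** Let $j\to\infty$ and $k=k(j)$. With probability tending to one, family $j$ is alive at time $t_j$ and all earlier families are dead. This follows from (A.11) for family $j$, from (A.12) with $u=0$ for blocks $k$ and $k-1$, and from (A.13) for the remaining blocks.

On this event, (A.10) shows that family $j$ has posterior mass at least $j/(j+1)$. So $\pi_{t_j}(1\mid x)\ge\{j/(j+1)\}^2$ for all $x\in A_j$. Since every $x$ lies in infinitely many $A_j$, the claim follows. ∎

### A.5 Proof of Theorem 5.2

We draw the prior at random, independently of the data, and show that almost every draw works. For functions with values in $[1/8,7/8]$, the Hellinger and $L^2(\mu)$ distances are equivalent.

**Step 1: the models.** For each *level* $k\ge1$, put
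$$
\rho_k=2^{-ks},\qquad K_k=2^k\rho_k^2,\qquad\delta_k=r_{2^k}/8,\qquad\eta_k=\bigl(1+\lceil\delta_k^2/\rho_k^2\rceil\bigr)^{-1}.
$$
We have $\delta_k/\rho_k\to\infty$ and $\delta_k^2\lesssim kK_k\rho_k^2$. Therefore
$$
\eta_k\le1/2,\qquad\eta_k\delta_k^2\asymp\rho_k^2,\qquad\eta_kK_k\gtrsim1/k. \tag{A.14}
$$
The entropy bound for Hölder balls (van der Vaart & Wellner, 1996, Theorem 2.7.1) provides a supremum-norm $\rho_k$-net $G_k\subset\mathcal F$ with $\log|G_k|\lesssim\rho_k^{-d/\beta}=K_k$.

Fix an integer $A\ge\max(3,1/\beta)$. Partition $[0,1]^d$ into dyadic *boxes* of side $2^{-Ak}$, and each box into $1/\eta_k$ slabs of equal volume. A *pattern* $\psi$ of level $k$ selects one slab and one sign in every box. It equals that sign on the selected slab and zero on the rest of the box. A *mark* is a triple $\theta=(k,g,\psi)$ with $g\in G_k$. It defines the model
$$
f_\theta=g+\delta_k\psi,
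$$
which takes values in $[1/8,7/8]$.

For every $f_0\in\mathcal F$, there is $c>0$ such that
$$
H(f_\theta,f_0)\ge c\rho_k\quad\text{for all }k\text{ and all marks of level }k. \tag{A.15}
$$
Indeed, the $L^2$ distance from $\delta_k\psi$ to the functions that are constant on boxes is $\delta_k\sqrt{\eta_k(1-\eta_k)}\asymp\rho_k$. On each box, $g-f_0$ varies by only $O(2^{-k})=o(\rho_k)$. This proves (A.15) for large $k$. The finitely many remaining models have jumps, so they are at positive distance from the continuous function $f_0$.

**Step 2: the prior.** Let $Q$ be the following law on marks. Draw $k$ with probability $q_k\propto e^{-K_k}$, and then draw $g$ and $\psi$ independently and uniformly. Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit-rate Poisson process on $(0,\infty)$, with *iid* marks $\theta_j=(k_j,g_j,\psi_j)\sim Q$. The prior gives *atom* $j$ the model $f_{\theta_j}$ and the weight $w_j\propto\Gamma_j^{-4}$.

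Almost surely, the following three properties hold.

1. $\sum_j\Gamma_j^{-2}<\infty$, because $\Gamma_j/j\to1$.
2. For all large $k$ and all $g\in G_k$, some atom has $(k_j,g_j)=(k,g)$ and $\Gamma_j\le(|G_k|/q_k)^2$. For a given pair this fails with probability $e^{-|G_k|/q_k}\le q_k/|G_k|$, which is summable over pairs.
3. For all large $k$, every atom of level $k$ has $\Gamma_j\ge e^{K_k/2}$. This fails with probability at most $q_ke^{K_k/2}$, which is summable.

The first property gives $\sum_j\sqrt{w_j}<\infty$. Now let $f_0\in\mathcal F$, and apply the second property to the net point closest to $f_0$. For large $k$, this yields an atom with $w_j\ge e^{-CK_k}$ and $\|f_{\theta_j}-f_0\|_{L^2}\le2\rho_k$, where $C$ is nonrandom. This proves (i).

**Step 3: only a few levels matter.** Fix $f_0\in\mathcal F_0$, and let $I_k=\{n:2^k\le n<2^{k+1}\}$. The bounds (A.9) hold with nonrandom $C_1$ and $M$. Choose an integer $W$ such that
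$$
c\,2^{Ws}>M,\qquad2^{W(1-2s)}\ge2C_1+2 .
$$
Call the levels $k-W,\dots,k+W$ the *window* of $k$.

Consider $n\in I_k$ with $k$ large. By (A.15) and (A.9), the levels below the window have posterior mass at most $e^{-K_k}$. For the levels above it, the first and third properties give
$$
\mathbb E\Bigl[\sum_{j:\,k_j>k+W}w_jL_n(f_{\theta_j})\Bigm|\Pi\Bigr]=\sum_{j:\,k_j>k+W}w_j\lesssim e^{-K_{k+W}},
$$
with a constant depending on $\Pi$. Since $\sum_k2^ke^{-K_k}<\infty$, Markov's inequality and the Borel–Cantelli lemma show that the sum inside the expectation is eventually at most $e^{K_k-K_{k+W}}$. By (A.9) and the choice of $W$, these levels also have posterior mass at most $e^{-K_k}$.

Let $\tilde\pi_n(x)$ be the posterior mean of $f_{\theta_j}(x)$, conditional on $k_j$ being in the window. Almost surely, for large $k$ and $n\in I_k$,
$$
\sup_x|\pi_n(1\mid x)-\tilde\pi_n(x)|\le2e^{-K_k}=o(r_n). \tag{A.16}
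$$

Now fix $x$. The probability that two of the points $x,X_1,\dots,X_{2^{k+1}}$ share a box of level $k-W$ is $O(4^k2^{-Ak})$, which is summable. So almost surely, for large $k$, these points lie in distinct boxes at every level of the window.

In Steps 4 and 5 we fix such a data sequence and a large $k$. Probabilities refer only to the draw of the prior, and we consider only atoms in the window. Within the window, each of the parameters $\rho,\delta,\eta$ varies by a bounded factor.

**Step 4: the leading atom changes quickly.** Let $\ell_n$ be the atom with the largest posterior weight at time $n\in I_k$. The weights are proportional to $\Gamma_{n,j}^{-4}$, where
$$
\Gamma_{n,j}=\Gamma_j\,L_n(f_{\theta_j})^{-1/4}.
$$
By the mapping theorem (Kingman, 1993), the pairs $(\Gamma_{n,j},\theta_j)$ form a Poisson process with intensity $dt\otimes L_n(f_\theta)^{1/4}Q(d\theta)$, restricted to the window. This is again a homogeneous Poisson process with *iid* marks. Their law is $Q_n\propto L_n^{1/4}Q$ on the window.

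Two facts follow. First, the mark of $\ell_n$ has law $Q_n$. Second, let $B_n$ be the event that $\ell_n$ holds at least half of the window's posterior weight. By scale invariance,
$$
\mathbb P(B_n)=\mathbb P\Bigl(\Gamma_1^{-4}\ge\sum_{j\ge2}\Gamma_j^{-4}\Bigr)=:\kappa .
$$
We have $\kappa>0$, because $\sum_{j\ge2}(\Gamma_j-\Gamma_1)^{-4}$ is finite and independent of $\Gamma_1$.

For $n<n'$ in $I_k$, equal leaders have equal marks. Hence
$$
\mathbb P(\ell_n=\ell_{n'})\le\sum_\theta\min\{Q_n(\theta),Q_{n'}(\theta)\}\le\sum_\theta\sqrt{Q_n(\theta)Q_{n'}(\theta)} .
$$
By the Cauchy–Schwarz inequality, this affinity is at most the largest affinity between the conditional laws of $\psi$, given a level $k'$ and a net point $g$. Both conditional laws are products over boxes. Their factors agree, except in the $n'-n$ boxes containing $X_{n+1},\dots,X_{n'}$.

Consider the box of such an $X_i$. The factor of $Q_n$ is uniform. The factor of $Q_{n'}$ has density proportional to $v^2$, where $v$ is the eighth root of the probability that $f_\theta$ assigns to $Y_i$ at $X_i$. Under the uniform law, for some $a\in[1/4,3/4]$, the variable $v$ equals $a^{1/8}$ with probability $1-\eta_{k'}$ and $(a\pm\delta_{k'})^{1/8}$ otherwise. Thus $v\le1$ and $\operatorname{Var}(v)\gtrsim\eta_{k'}\delta_{k'}^2\gtrsim\rho_k^2$. The affinity in this box is
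$$
\frac{\mathbb Ev}{\sqrt{\mathbb Ev^2}}=\Bigl(1-\frac{\operatorname{Var}(v)}{\mathbb Ev^2}\Bigr)^{1/2}\le e^{-c'\rho_k^2}
$$
for a constant $c'>0$. Multiplying over boxes gives
$$
\mathbb P(\ell_n=\ell_{n'})\le\exp(-c'\rho_k^2|n-n'|),\qquad n,n'\in I_k. \tag{A.17}
$$

**Step 5: some leader has a spike at $x$.** Let $\mathcal G$ be the $\sigma$-field generated by everything about the atoms except their choices of slab and sign in the box containing $x$. That box contains no data, so $\mathcal G$ determines all posterior weights at times $n\in I_k$. Given $\mathcal G$, the values $\psi_j(x)$ are independent and symmetric. They are nonzero with probability $\eta_{k_j}\asymp\eta_k$.

Let $N$ count the times $n\in I_k$ at which $B_n$ occurs and $\psi_{\ell_n}(x)\ne0$. Conditioning on $\mathcal G$ gives $\mathbb EN\gtrsim\kappa\,2^k\eta_k$. Using (A.17) and then (A.14),
$$
\mathbb EN^2\lesssim\sum_{n,n'\in I_k}\bigl\{\eta_k^2+\eta_k\,\mathbb P(\ell_n=\ell_{n'})\bigr\}\lesssim4^k\eta_k^2\Bigl(1+\frac1{\eta_kK_k}\Bigr)\lesssim k\,4^k\eta_k^2 .
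$$
Therefore $\mathbb P(N>0)\ge(\mathbb EN)^2/\mathbb EN^2\gtrsim1/k$.

On $\{N>0\}$, let $n$ be the first time counted. Both $n$ and $\ell_n$ are determined by $\mathcal G$ and the absolute values $|\psi_j(x)|$. Condition on these, and on the signs at $x$ of all atoms other than $\ell_n$. The leader's sign is still uniform. Its two values give predictions $\tilde\pi_n(x)$ that differ by at least $\underline\delta_k:=\min_{|k'-k|\le W}\delta_{k'}$, since the leader holds at least half of the weight. One of the two predictions is thus at least $\underline\delta_k/2$ away from $f_0(x)$. Hence the event
$$
E_k=\Bigl\{\max_{n\in I_k}|\tilde\pi_n(x)-f_0(x)|\ge\underline\delta_k/2\Bigr\}
$$
has probability at least $\mathbb P(N>0)/2\gtrsim1/k$.

**Step 6: conclusion.** For fixed data, $E_k$ depends only on the Poisson points whose level is in the window of $k$. As $k$ runs through the multiples of $2W+1$, these windows are disjoint, so the events are independent. Their probabilities have a divergent sum. By the second Borel–Cantelli lemma, infinitely many of them occur almost surely.

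Since $\underline\delta_k\asymp r_n$ for $n\in I_k$, the bound (A.16) shows that the limit superior in (ii) is positive. This holds for each $x$, almost surely under the joint law of prior and data. By Fubini's theorem, almost every draw of the prior satisfies (ii) for the given $f_0$. Because $\mathcal F_0$ is countable, almost every draw satisfies (i) and (ii) together. ∎
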